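# The Optimal Rate for Split Common Null Point Problems in the Class of $p$-Uniformly Convex and $s$-Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to constant factors, the smallest residual that a deterministic method can guarantee for the split common null point problem over the class of $p$-uniformly convex and $s$-uniformly smooth Banach spaces. Let $r=s/(s-1)$, and suppose that the monotone operators are accessed through $n$ metric resolvents with parameters at most $\Lambda\in[1,n]$. The optimal order is $\min\{n^{-1/p}\Lambda^{-1/r},(n\Lambda)^{-(1/p+1/r)/2}\}$, and parameters larger than $n$ bring no further gain. It is attained by a strongly convergent self-adaptive method, which uses the geometric constants of the spaces but not the norm of the linear operator. The matching lower bound holds in one specially normed pair of spaces. For bounded parameters and $s=2$, the optimal exponent is $1/4+1/(2p)$. We also obtain the optimal rates, over the same class, for split feasibility and split equilibrium problems.

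**Keywords:** split common null point; metric resolvent; strong convergence; oracle complexity; renorming; Banach space

## 1. Introduction

Let $E_1,E_2$ be real Banach spaces, let $A:E_1\to2^{E_1^*}$ and $B:E_2\to2^{E_2^*}$ be maximal monotone, and let $T:E_1\to E_2$ be bounded and linear. The Split Common Null Point Problem (SCNPP) asks for a point of
$$\Omega=A^{-1}0\cap T^{-1}(B^{-1}0).$$

Byrne et al. [1] introduced it in Hilbert spaces. Takahashi and Takahashi [2] treated it in Banach spaces by the shrinking projection method of [3], with step sizes that depend on $\|T\|$. Okeke, Jolaoso and Nwokoye [4] proposed a variant for $p$-uniformly convex and uniformly smooth spaces. Their step size does not involve $\|T\|$, and they add an inertial term in order to speed up the iteration. They give no rate.

A natural measure of progress is the residual
$$\mathcal R(x)=\|x-Q_1^Ax\|+\|Tx-Q_1^BTx\|,$$
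where $Q_\lambda$ denotes the metric resolvent with parameter $\lambda$. For a plain shrinking projection method, the usual convergence proof bounds the least residual among $n$ iterates by $O(n^{-1/p})$; see Remark 1.

Faster rates are known for related problems. For one operator in a Hilbert space, Halpern's anchoring [5] gives the optimal order $1/n$ [6,7]. The upper bound extends to nonexpansive maps in normed spaces, but metric resolvents need not be nonexpansive. Hohage and Homann [8] extended the $1/n$ gap estimate of Chambolle and Pock [9] to convex problems with a 2-convex domain and a 2-smooth range. Guzmán and Nemirovski [10] proved nearly sharp lower bounds for smooth convex minimization over $\ell_p$-balls. None of these results settles the following question.

**Problem 1.** *How fast can any method, inertial or not, solve the SCNPP? How does the answer depend on the convexity and smoothness of the spaces and on the resolvent parameters, and can it be attained without knowing $\|T\|$?*

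We answer it for deterministic methods based on metric resolvents. Let $1<s\le2\le p<\infty$ and $r=s/(s-1)$. Allow resolvent parameters up to $\Lambda\in[1,\infty]$, and put
$$\varepsilon_n=\min\left\{n^{-1/p}\Lambda_n^{-1/r},\ (n\Lambda_n)^{-\frac12(\frac1p+\frac1r)}\right\},\qquad \Lambda_n=\min\{\Lambda,n\}.\tag{1}$$

Theorem 1 gives a strongly convergent self-adaptive method with residual $O(\varepsilon_n)$ in every pair of $p$-uniformly convex and $s$-uniformly smooth spaces. Theorem 2 gives one such pair in which no deterministic method has a better worst-case order. The extreme cases are as follows.

| Resolvent parameters | Geometry | Optimal order |
|---|---|---|
| bounded | $r\ge p$ | $n^{-1/p}$ |
| bounded | $r\le p$ | $n^{-(1/p+1/r)/2}$ |
| unrestricted | all $p,r$ | $n^{-(1/p+1/r)}$ |

The main difficulty is the lower bound for $r<p$. A resolvent is an implicit step, and in a smooth space it tends to reveal much of the operator. We construct a norm with the required convexity and smoothness whose duality mapping lets each resolvent reveal only one more node of a hidden branch in a tree.

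Several ingredients have precedents. The algorithm combines anchoring [5] with primal-dual extrapolation [9]. Its analysis uses the duality between metric and Bregman resolvents (see [11]) and averaged Bregman distances in the manner of Zames and Falb [12]. The lower bound uses a resisting oracle [13,14]. The norm comes from a variant of the Nazarov–Treil Bellman function [15] and from Pisier's martingale renorming [16], which we adapt so as to prescribe the duality mapping on a given set. Related convex extension problems are studied in [17].

## 2. Preliminaries

A Banach space is *$t$-uniformly convex* if its modulus of convexity is at least $c\epsilon^t$. It is *$t$-uniformly smooth* if its modulus of smoothness is at most $C\epsilon^t$. Throughout, $q=p/(p-1)$, so $q\le2\le r$. Positive constants $c,C$ may change from line to line and depend only on $p$, $s$ and the constants in these moduli.

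We write $J_t$ for the derivative of $\|\cdot\|^t/t$. In a uniformly convex and uniformly smooth space $E$, the maps $J_p:E\to E^*$ and $J_q:E^*\to E$ are mutually inverse. For $m\in E^*$ and $a\in E$, put
$$\Phi(m)=\tfrac1q\|m\|^q,\qquad D(m,a)=\Phi(m)+\tfrac1p\|a\|^p-\langle m,a\rangle .$$
The function $D$ is nonnegative and convex in each variable, and $D(J_pa,a)=0$.

**Lemma 1** ([18–20]). *Let $E$ be uniformly convex and uniformly smooth.*

*(a) If $E$ is $t$-uniformly convex, then $\|x+h\|^t\ge\|x\|^t+t\langle J_tx,h\rangle+c\|h\|^t$.*

*(b) If $E$ is $q$-uniformly smooth and $t\in\{q,r\}$, then*
$$\|x+h\|^t+\|x-h\|^t-2\|x\|^t\le C(\|x\|+\|h\|)^{t-q}\|h\|^q.$$

*(c) If $E$ is $s$-uniformly smooth, then for $m,m'\in E^*$,*
$$\|m-m'\|\le C\,D(m,J_qm')^{1/r}\,(\|m\|^q+\|m'\|^q)^{1/q-1/r}.$$

*(d) $E$ is $p$-uniformly convex and $s$-uniformly smooth if and only if $E^*$ is $q$-uniformly smooth and $r$-uniformly convex. These properties pass to $\ell_2$-sums of spaces that have them with uniform constants.*

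**Definition 1.** For a maximal monotone operator $B$ on such a space and $\lambda>0$, the *metric resolvent* is $Q^B_\lambda=(I+\lambda J_qB)^{-1}$. Thus $v=Q_\lambda^By$ means that $y=v+\lambda J_qm$ for some $m\in Bv$. This map is single-valued and everywhere defined [21].

## 3. Main Results

### 3.1. The algorithm and its rate

We make the following assumptions.

(i) $E_1$ and $E_2$ are $p$-uniformly convex and $s$-uniformly smooth.

(ii) $A$ and $B$ are maximal monotone, $T$ is bounded and linear, and $\Omega\neq\emptyset$.

(iii) A *call* is an evaluation of $T$, $T^*$, $Q^A_\lambda$ or $Q^B_\lambda$, with $\lambda\le\Lambda$.

Unlike [4], we use the metric resolvent for $A$ as well as for $B$.

**Inner routine.** The inputs are $u\in E_1$, numbers $L,\lambda\ge1$, and integers $w\ge2$ and $N\ge\lambda w^2$. For a small constant $\theta\in(0,1]$, set
$$K=\lambda w,\qquad \ell=\theta(N/w)^{1/p}K^{1/r},\qquad\tau=\ell^p/N .$$
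Let $Y=E_1\oplus_pE_2$ and
$$Ux=(x,Tx/L),\qquad \mathbf B(y^1,y^2)=A(u+y^1)\times L^{1-p}B(Tu+Ly^2).$$
The metric resolvent of $\mathbf B$ is
$$\mathbf Q_\lambda(y^1,y^2)=\big(Q^A_\lambda(u+y^1)-u,\ L^{-1}(Q_\lambda^B(Tu+Ly^2)-Tu)\big).$$

For any sequence $(\xi_k)$, define the moving average
$$\tilde\xi_k=0\quad(k<0),\qquad \tilde\xi_k=(1-\tfrac1w)\tilde\xi_{k-1}+\tfrac1w\xi_k\quad(k\ge0).$$
Starting from $v_{-w^2-1}=0$, compute for $k=-w^2,\dots,N$
$$\begin{cases}
P_k=U^*\big(\sum_{0\le i<k}m_i+(3w-1)\tilde m_{k-1}\big),\\
z_k=-J_q(\tau P_k),\\
y_k=(1-\frac1w)v_{k-1}+\frac1w\big(U\tilde z_k+(K-1)\tilde a_{k-1}\big),\\
v_k=\mathbf Q_\lambda y_k,\qquad a_k=(y_k-v_k)/\lambda,\qquad m_k=J_pa_k .
\end{cases}\tag{2}$$

The run is *accepted* if, for every $k$,
$$\|U\tilde z_k\|\le2\|\tilde z_k\|,\qquad \|U^*m\|\le2\|m\|\quad\text{for } m\in\{m_k,\ m_k-\tilde m_{k-1}\}.\tag{3}$$
It then returns $u+\bar z$, where $\bar z=\frac1N\sum_{k=1}^N\tilde z_k$. A run uses $O(N)$ calls, and it is always accepted if $L\ge\|T\|$.

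**Algorithm 1.** Choose $x_0\in E_1$ and put $u_1=x_0$ and $C_1=E_1$. With $m=J_p(Tx_0-Q_1^BTx_0)$, put $L=\max\{1,\|T^*m\|/\|m\|\}$, reading $0/0$ as $0$. For $j=1,2,\dots$ perform the following steps.

1. Set $N=4^j$ and $\lambda=\min\{\Lambda,N/4\}$. Set $w=2$ if $r\ge p$, and $w=\lfloor\sqrt{N/\lambda}\rfloor$ otherwise.
2. Run the inner routine at $u=u_j$. If it is accepted, let $x_j$ be its output. Otherwise put $x_j=x_{j-1}$ and replace $L$ by $4L$.
3. Let $C_{j+1}$ consist of those $z\in C_j$ for which
$$\langle J_p(u_j-Q_1^Au_j),z-Q_1^Au_j\rangle\le0,\qquad\langle J_p(Tu_j-Q_1^BTu_j),Tz-Q_1^BTu_j\rangle\le0.$$
Let $u_{j+1}$ be the point of $C_{j+1}$ nearest to $x_0$.

Only $O(\log n)$ half-spaces are stored after $n$ calls.

**Lemma 2.** *There is a $\theta$, depending only on $p$, $s$ and the constants of the spaces, such that every accepted run satisfies*
$$\|\bar z\|\le Cd,\qquad\mathcal R(u+\bar z)\le CLd/\ell,\qquad\text{where } d=\operatorname{dist}(u,\Omega).$$

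**Proof.** Choose $x^*$ with $u+x^*\in\Omega$ and $\|x^*\|=d$. Since $m_k\in\mathbf Bv_k$ and $0\in\mathbf BUx^*$, we have
$$h_k:=\langle m_k,v_k-Ux^*\rangle\ge0.$$
Write
$$g_k=U^*m_k,\quad \pi_k=\tfrac1p\|a_k\|^p,\quad\delta=d/\ell,\quad \mathsf M=\max_{0\le k\le N}\|m_k\|,\quad \mathsf Z=\max_{0\le k\le N}\|z_k\|/\ell .$$
Note that $\pi_k\le\Phi(m_k)$. As $r\ge q$ and $Kw\le N$,
$$w\ell\le\theta(Kw)^{1/q}N^{1/p}\le N,\qquad wK(d/K)^p\le N\delta^p.\tag{4}$$
Until $\theta$ is fixed in Step 3, no constant depends on it.

*Step 1: the indices $k\le0$.* Here $y_k=(1-\frac1w)v_{k-1}$, so $b_k=-v_k/K$ satisfies $b_k=(1-\frac1w)b_{k-1}+\frac1wa_k$. For $k>-w^2$, monotonicity gives $\langle m_k-m_{k-1},a_k-b_{k-1}\rangle\le0$. Since $a_k=\nabla\Phi(m_k)$, it follows that $D(m_k,b_{k-1})\le D(m_{k-1},b_{k-1})$. Convexity in the second variable then gives
$$D(m_k,b_k)\le(1-\tfrac1w)D(m_{k-1},b_{k-1}).$$

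At $k=-w^2$ we have $v_k=-\lambda a_k$, so $h_k\ge0$ and (3) imply $\|a_k\|\le2d/\lambda$. At this index, $D(m_k,b_k)\le D(m_k,0)\le(2d/\lambda)^p$. Therefore
$$D(m_0,b_0)\le e^{-w}(2d/\lambda)^p\le C(d/K)^p.$$
On the other hand,
$$KD(m_0,b_0)=K\Phi(m_0)+\tfrac Kp\|b_0\|^p+h_0+\langle g_0,x^*\rangle .$$
Applying Young's inequality to the last term, we obtain
$$h_0+K\Phi(m_0)\le CK(d/K)^p,\qquad\|v_0\|\le Cd.\tag{5}$$

*Step 2: the resolvent steps.* Write $\xi_k^\sharp=w\xi_k-(w-1)\xi_{k-1}$ for any sequence. By (2),
$$v_k^\sharp=U\tilde z_k-a_k-(K-1)(a_k-\tilde a_{k-1}).\tag{6}$$
Expanding the pairing and using monotonicity gives
$$\langle m_k^\sharp,v_k^\sharp-Ux^*\rangle-h_k^\sharp=w(w-1)\langle m_k-m_{k-1},v_k-v_{k-1}\rangle\ge0.\tag{7}$$

Let $F_k(m)=\Phi(m)+\tilde\pi_k-\langle m,\tilde a_k\rangle$. This is a convex combination of $D(m,0)$ and the $D(m,a_i)$ with $0\le i\le k$. Put $f_k=F_{k-1}(m_k)\ge0$, so that $F_k(m_k)=(1-\frac1w)f_k$. Lemma 1(c) and Hölder's inequality give
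$$\|m_k-\tilde m_{k-1}\|\le Cf_k^{1/r}(\pi_k+\tilde\pi_{k-1})^{1/q-1/r}.\tag{8}$$

For $k\ge1$ we have
$$\begin{aligned}\langle m_k,a_k-\tilde a_{k-1}\rangle&=f_k+\pi_k-\tilde\pi_{k-1},\\ \langle m_{k-1},a_k-\tilde a_{k-1}\rangle&\le f_{k-1}+\pi_k-\tilde\pi_{k-1}.\end{aligned}$$
Hence $\langle m_k^\sharp,a_k-\tilde a_{k-1}\rangle\ge f_k^\sharp+w(\tilde\pi_k-\tilde\pi_{k-1})$. Likewise, $\langle m_k^\sharp,a_k\rangle\ge w\Phi(m_k)-(w-1)\Phi(m_{k-1})$. With
$$e_k=h_k+\Phi(m_k)+(K-1)f_k,$$
relations (6) and (7) therefore yield
$$e_k^\sharp+(K-1)w(\tilde\pi_k-\tilde\pi_{k-1})\le\langle g_k^\sharp,\tilde z_k-x^*\rangle .$$

We sum this over $1\le k\le n$, using $\sum e_k^\sharp=\sum e_k+(w-1)(e_n-e_0)$. The terms at time $0$ are at most $CN\delta^p$, by (4) and (5). At time $n$ we have $w\tilde\pi_n\ge(w-1)\tilde\pi_{n-1}$ and
$$f_n+\tilde\pi_{n-1}\ge\Phi(m_n)+\tfrac2p\|\tilde a_{n-1}\|^p-\langle m_n,\tilde a_{n-1}\rangle\ge(1-2^{1-q})\Phi(m_n).$$
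Thus, for $0\le n\le N$,
$$\sum_{k=0}^ne_k+cKw\|m_n\|^q\le CN\delta^p+\sum_{k=1}^n\langle g_k^\sharp,\tilde z_k-x^*\rangle.\tag{9}$$

*Step 3: the primal steps.* The point $z_k$ minimizes $G_k(z)=\langle P_k,z\rangle+\|z\|^p/(p\tau)$, and
$$G_k(z_k)=-\tfrac Nq(\|z_k\|/\ell)^p.$$
Put $\zeta_k=\|z_k-\tilde z_{k-1}\|/\ell$. Minimality, convexity and Lemma 1(a) give
$$\begin{aligned}
G_k(z_k)-G_{k-1}(z_{k-1})&\ge\langle P_k-P_{k-1},z_k\rangle,\\
G_k(\tilde z_k)-G_{k-1}(\tilde z_{k-1})&\le\langle P_k-P_{k-1},\tilde z_{k-1}\rangle-c\tfrac Nw\zeta_k^p .
\end{aligned}$$
Sum both inequalities, and use $G_n(\tilde z_n)\ge G_n(z_n)$ and $d\|P_n\|\le N\delta\mathsf Z^{p-1}$. The result is
$$\sum_{k=1}^n\langle P_k-P_{k-1},2z_k-\tilde z_{k-1}-x^*\rangle\le G_n(z_n)+N\delta\mathsf Z^{p-1}-c\frac Nw\sum_{k=1}^n\zeta_k^p.\tag{10}$$

Let $\mu=3w-1$ and $\beta_k=\langle wg_k-\mu\tilde g_{k-1},\tilde z_k-x^*\rangle$. Then
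$$\begin{aligned}\langle g_k^\sharp,\tilde z_k-x^*\rangle={}&\langle P_k-P_{k-1},2z_k-\tilde z_{k-1}-x^*\rangle+\beta_k-\beta_{k-1}\\&-(\mu/w)^2\langle g_{k-1}-\tilde g_{k-2},z_k-\tilde z_{k-1}\rangle .\end{aligned}\tag{11}$$
To verify this, put $\gamma=\tilde g_{k-1}-\tilde g_{k-2}$ and substitute
$$g_{k-1}=\tilde g_{k-2}+w\gamma,\qquad P_k-P_{k-1}=g_{k-1}+\mu\gamma,\qquad z_k=\tilde z_{k-1}+w(\tilde z_k-\tilde z_{k-1}).$$

By (3), (8) and the definition of $\ell$, the last term of (11) is at most
$$C\theta\,(Kf_{k-1})^{1/r}\left(\tfrac Nw\zeta_k^p\right)^{1/p}(\pi_{k-1}+\tilde\pi_{k-2})^{1/q-1/r}.$$
The three exponents add up to $1$, and partial sums of $\tilde\pi_k$ do not exceed those of $\pi_k$. So these terms sum to at most
$$C\theta\Big(\sum_{k=0}^ne_k+\frac Nw\sum_{k=1}^n\zeta_k^p\Big).$$
Moreover, by (3) and (4),
$$|\beta_k|\le Cw\ell\,\mathsf M(\mathsf Z+\delta)\le C\theta(Kw\mathsf M^q+N\mathsf Z^p+N\delta^p).$$

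For small $\theta$, relations (9)–(11) now give
$$\tfrac12\sum_{k=0}^ne_k+cKw\|m_n\|^q+\tfrac Nq(\|z_n\|/\ell)^p\le CN\delta^p+N\delta\mathsf Z^{p-1}+C\theta(Kw\mathsf M^q+N\mathsf Z^p).$$
Maximize each term on the left over $n$, fix $\theta$ small enough, and apply Young's inequality. We obtain
$$\sum_{k=0}^Ne_k+Kw\mathsf M^q+N\mathsf Z^p\le CN\delta^p.\tag{12}$$
In particular $\|z_k\|\le Cd$, and so $\|\bar z\|\le Cd$.

*Step 4: the residual.* Let $y=U\bar z$, and let $\bar v,\bar a,\bar m$ be the averages over $1\le k\le N$. By (12),
$$\|\bar a\|\le C\delta,\qquad\|\bar m\|\le C\delta^{p-1},\qquad Kw\mathsf M^{q-1}\le CN\delta .$$
The point $v_N$ is a convex combination of $v_0$ and the $v_k^\sharp$, so (3), (5) and (6) give $\|v_N\|\le Cd+2K\mathsf M^{q-1}$. Summing (6) yields
$$N(y-\bar v)=N\bar a+(K-1)w(\tilde a_N-\tilde a_0)+(w-1)(v_N-v_0).$$
Since $wd\le N\delta$ by (4), we conclude that $\|y-\bar v\|\le C\delta$.

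Next, $N\|U^*\bar m\|\le\|P_N\|+Cw\mathsf M$, so (4) and (12) give $d\|U^*\bar m\|\le C\delta^p$. Consequently
$$\frac1N\sum_{k=1}^N\langle m_k,v_k-y\rangle=\frac1N\sum_{k=1}^Nh_k+\langle U^*\bar m,x^*-\bar z\rangle\le C\delta^p .$$
Finally, let $a=y-\mathbf Q_1y$. Monotonicity gives $\langle m_k-J_pa,v_k-y+a\rangle\ge0$. Averaging over $k$, we find
$$\|a\|^p\le C(\delta^p+\delta^{p-1}\|a\|+\delta\|a\|^{p-1}).$$
Hence $\|a\|\le C\delta$, and $\mathcal R(u+\bar z)\le2L\|a\|\le CLd/\ell$. □

**Theorem 1.** *Assume (i)–(iii), and take $\theta$ as in Lemma 2. Then the sequence $(x_j)$ of Algorithm 1 converges strongly to the point $x^\dagger$ of $\Omega$ nearest to $x_0$. The latest output $x$ available after $n$ calls satisfies*
$$\mathcal R(x)\le C\max\{1,\|T\|\}\,\|x_0-x^\dagger\|\,\varepsilon_n .$$

**Proof.** Put $d_0=\|x_0-x^\dagger\|$. By monotonicity $\Omega\subset C_j$, so $\|u_j-x_0\|\le d_0$. For $i\ge j$, Lemma 1(a) and the optimality of $u_j$ give
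$$c\|u_i-u_j\|^p\le\|u_i-x_0\|^p-\|u_j-x_0\|^p.\tag{13}$$
Thus $(u_j)$ is a Cauchy sequence. The two inequalities defining $C_{j+1}$, applied to $u_{j+1}$, give
$$\mathcal R(u_j)\le(1+\|T\|)\|u_{j+1}-u_j\|\to0.\tag{14}$$
The graphs of $A$ and $B$ are closed, so the limit lies in $\Omega$. Its distance from $x_0$ is at most $d_0$, so it equals $x^\dagger$.

A run is rejected only if $L<\|T\|$. Hence $L\le4\max\{1,\|T\|\}$ at all times, and only finitely many runs are rejected. For large $j$, Lemma 2 gives $\|x_j-u_j\|\le C\|u_j-x^\dagger\|\to0$.

We claim that $\mathcal R(x_j)\le CLd_0\varepsilon_{4^j}$, where $L$ has its value at the end of stage $j$. For $j=0$, monotonicity gives $\|x_0-Q_1^Ax_0\|\le d_0$ and
$$\|m\|\,\|Tx_0-Q_1^BTx_0\|\le\|T^*m\|\,d_0.$$
For an accepted run, the claim follows from Lemma 2, because $\|u_j-x^\dagger\|\le2d_0$ and the choice of $w$ gives $1/\ell\le C\varepsilon_N$. A rejected run preserves the claim, because $\varepsilon_{N/4}\le4\varepsilon_N$. The first $j$ stages use $O(4^j)$ calls, and the theorem follows. □

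**Remark 1.** The points $u_j$ form a plain shrinking projection sequence. By (13) and (14), $\min_{j\le n}\mathcal R(u_j)\le C(1+\|T\|)d_0n^{-1/p}$.

### 3.2. The matching lower bound

We begin with a way of prescribing a duality mapping while keeping both power types. For a differentiable convex function $\phi$, write
$$D_\phi(x,m)=\phi(x)-\phi(m)-\langle\nabla\phi(m),x-m\rangle.$$

**Lemma 3.** *Let $(Z,|\cdot|)$ be $r$-uniformly convex and $q$-uniformly smooth. Let $\phi:Z\to[0,\infty)$ be even, convex and differentiable, with $\phi(0)=0$. Let $S\subset Z$ be bounded and symmetric, with $0\in S$. Suppose that*
$$D_\phi(x+h,x)\le C(1+|x|)(|h|^q+|h|^r)\qquad(x,h\in Z),\tag{15}$$
$$D_\phi\big(\tfrac{m+m'}2,m\big)\ge c|m-m'|^r\qquad(m,m'\in S).\tag{16}$$
*Then $Z$ has an equivalent norm which is $r$-uniformly convex and $q$-uniformly smooth, and in which every $m\in S$ with $\phi(m)=1$ is a unit vector with norming functional $\nabla\phi(m)/\langle\nabla\phi(m),m\rangle$. All constants depend only on those in the hypotheses and on a bound for $S$.*

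**Proof.** Define
$$\psi(x)=\phi(x)+\inf_{m'\in S}\big(|x-m'|^q+|x-m'|^r\big).$$
For $m,m'\in S$ and $x\in Z$, relation (16) and convexity give
$$c|m-m'|^r\le\tfrac12D_\phi(x,m)+\tfrac12D_\phi(m+m'-x,m).$$
By (15) and the triangle inequality,
$$|x-m|^r\le C\big(D_\phi(x,m)+|x-m'|^q+|x-m'|^r\big).$$
Let $l_m$ be the affine function tangent to $\phi$ at $m$. Taking the infimum over $m'$, we find $c_1>0$ such that
$$\psi(x)\ge l_m(x)+2c_1|x-m|^r.\tag{17}$$

Let $c_0$ be the constant of Lemma 1(a) for $t=r$. Put
$$g(x)=\inf\mathbb E\Big[\psi(M_n)-c_0c_1\sum_{k=1}^n|M_k-M_{k-1}|^r\Big],$$
where the infimum runs over all finite dyadic martingales with $M_0=x$. Lemma 1(a) implies $c_0\sum\mathbb E|M_k-M_{k-1}|^r\le\mathbb E|M_n-m|^r$. By (17), each expectation in the infimum is therefore at least
$$l_m(x)+c_1\mathbb E|M_n-m|^r.\tag{18}$$
Hence $l_m\le g\le\psi$. It follows that $g(m)=\phi(m)$ and $\nabla\phi(m)\in\partial g(m)$ for $m\in S$. Taking $m=0$ also gives
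$$c_1|x|^r\le g(x)\le C(|x|^q+|x|^r).$$

Joining martingales that start at $x+h$ and $x-h$ shows that
$$g(x)\le\tfrac12g(x+h)+\tfrac12g(x-h)-c_0c_1|h|^r.\tag{19}$$
Thus $g$ is even, convex, and Lipschitz on bounded sets.

For $|h|\le1$, relation (15) and Lemma 1(b) give
$$\psi(y+h)+\psi(y-h)-2\psi(y)\le C(1+|y|^r)|h|^q.$$
If $x$ lies in a fixed bounded set, then almost minimizing martingales satisfy $\mathbb E|M_n|^r\le C$, by (18) with $m=0$. Translating them by $\pm h$ leaves their increments unchanged. Hence $g(x+h)+g(x-h)-2g(x)\le C|h|^q$. So $g$ is differentiable and $D_g(x+h,x)\le C|h|^q$ there.

Let $\|\cdot\|$ be the norm with unit ball $\{g\le1\}$. It is equivalent to $|\cdot|$. If $x,y$ are unit vectors with midpoint $z$, then (19) and the Lipschitz bound give
$$c|x-y|^r\le1-g(z)\le C(1-\|z\|).$$
This is $r$-uniform convexity.

For $\|x\|=1$, put $a=\nabla g(x)/\langle\nabla g(x),x\rangle$. The denominator is at least $1$ by convexity. For small $h$, write $x+h=(1+\langle a,h\rangle)(x+h')$, where $\langle a,h'\rangle=0$ and $|h'|\le C|h|$. Since $\|y\|\le\max\{1,g(y)\}$ for all $y$,
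$$\|x+h\|\le1+\langle a,h\rangle+C|h|^q.$$
This proves $q$-uniform smoothness and identifies $a$ as the norming functional of $x$. □

Put $r_0=\min\{r,p\}$ and define $\kappa\in[q,2]$ by $1-1/\kappa=r_0/(2p)$. On $\mathbb R^2$ let
$$\rho(\xi,\zeta)=|\xi|^\kappa+\zeta^2,\qquad\Psi=\gamma\rho+|\zeta|^\kappa\rho^{1-\kappa/2},\qquad\gamma=\frac{11}{\kappa-1}.$$

**Lemma 4.** *The function $\Psi$ is convex and $C^1$, and it has the following properties.*

*(a) Off the axes, its second derivative in a direction $(\dot\xi,\dot\zeta)$ satisfies*
$$\Psi''\ge\rho''+(\kappa-1)\vartheta^{\kappa-2}\dot\zeta^2,\qquad\text{where }\vartheta=|\zeta|/\sqrt\rho\le1.$$

*(b) $D_\Psi\big((\xi+\dot\xi,\zeta+\dot\zeta),(\xi,\zeta)\big)\le C\big(\rho^{1-\kappa/2}|\dot\zeta|^\kappa+\dot\zeta^2+|\dot\xi|^\kappa\big)$.*

*(c) $\zeta\,\partial_\zeta\Psi-\xi\,\partial_\xi\Psi\le3\gamma\zeta^2-|\xi|^\kappa$.*

**Proof.** The bounds $|\partial_\zeta\Psi|\le C\sqrt\rho$ and $|\partial_\xi\Psi|\le C|\xi|^{\kappa-1}$ show that $\Psi$ is $C^1$ at the origin, and it is clearly $C^1$ elsewhere. The three assertions are invariant under $(\xi,\zeta)\mapsto(t^{2/\kappa}\xi,t\zeta)$, and (b) and (c) are clear at the origin. So assume $\rho=1$.

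With $\eta=1-\kappa/2\in[0,\frac12)$,
$$\Psi''=\gamma\rho''+(|\zeta|^\kappa)''+2\eta(|\zeta|^\kappa)'\rho'+\eta|\zeta|^\kappa\big(\rho''-(1-\eta)\rho'^2\big).$$
Both $|\rho'|$ and $|(|\zeta|^\kappa)'|$ are at most $2(|\dot\xi|+|\dot\zeta|)$. The negative terms therefore total at most $10(\dot\xi^2+\dot\zeta^2)$. Since $\rho''\ge(\kappa-1)(\dot\xi^2+\dot\zeta^2)$, this proves (a), and convexity follows.

For small increments, (b) holds because $\nabla\Psi$ is $(\kappa-1)$-Hölder near the compact curve $\rho=1$. For the remaining increments it follows from $\Psi\le(\gamma+1)\rho$. Finally, $\zeta\partial_\zeta\Psi\le2\gamma\zeta^2+2\rho$ and $\xi\partial_\xi\Psi\ge\gamma|\xi|^\kappa$, which give (c). □

Fix integers $1\le H\le N$. Let $\mathcal T=\bigcup_{j=1}^N\mathbb N^j$, regarded as a tree. A *branch* is a sequence $\omega=(\nu_1,\dots,\nu_N)$ in which $\nu_j\in\mathbb N^j$ extends $\nu_{j-1}$. Let
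$$Z=\big(\mathbb R\oplus\ell_\kappa(\mathcal T)\oplus\ell_2(\mathcal T)\oplus\ell_q(\mathcal T)\big)_2,$$
with norm $|\cdot|$ and coordinate vectors $e_\nu$. This space is $2$-uniformly convex and $q$-uniformly smooth. Put
$$\Gamma=3\gamma H,\qquad\sigma=H^{-1/r}(H/N)^{(1-r_0/p)/(2r)}\le1 .$$
For a branch $\omega$ and weights $\alpha\in\mathbb R_+^N$, define
$$b_j=\Big(1,\ N^{-1/\kappa}\big(2\textstyle\sum_{i<j}e_{\nu_i}+e_{\nu_j}\big),\ \Gamma^{-1/2}e_{\nu_j},\ \sigma e_{\nu_j}\Big),\qquad m^\omega(\alpha)=\sum_j\alpha_jb_j .$$
Note that $|b_j|\le3$. Let $\Sigma=\{\alpha\in\mathbb R_+^N:\sum\alpha_j\le1\}$.

**Lemma 5.** *The space $Z$ has an equivalent $r$-uniformly convex and $q$-uniformly smooth norm, with all constants independent of $N$ and $H$, with the following properties. For every branch and every nonzero $\alpha\in\mathbb R_+^N$ with sum $t$, we have $\|m^\omega(\alpha)\|\ge t$. If $\alpha$ is supported in $\{1,\dots,k\}$ and $j>k$, then*
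$$\langle b_k-b_j,J_qm^\omega(\alpha)\rangle\le\big(\tfrac1H-\tfrac1N\big)t^{q-2}\alpha_k.\tag{20}$$

**Proof.** We apply Lemma 3 to
$$\phi(t,\xi,\zeta,\chi)=t^2+\sum_{\nu\in\mathcal T}\Psi(\xi_\nu,\zeta_\nu),\qquad S=\{\pm m^\omega(\alpha):\omega\text{ a branch},\ \alpha\in\Sigma\}.$$
Lemma 4(b) and Hölder's inequality give (15). The essential point is (16), since $\phi$ does not depend on the fourth component $\chi$.

If $m,m'\in S$ have opposite signs and total weights $t,t'$, then the left side of (16) is at least $(t+t')^2/4$, while $|m-m'|\le3(t+t')\le6$. So (16) holds in this case.

By symmetry it remains to treat $m=m^\omega(\alpha)$ and $m'=m^{\omega'}(\alpha')$. Regard the weights as functions on $\mathcal T$ and let $\dot\alpha=\alpha'-\alpha$. Then
$$m'-m=(\dot t,\dot\xi,\dot\zeta,\sigma\dot\alpha),\qquad\dot\zeta=\Gamma^{-1/2}\dot\alpha .$$
Let $\phi''$ be the second derivative in this direction at an interior point of the segment $[m,m']$. At such a point, each coordinate is either positive or vanishes on the whole segment. We omit the vanishing coordinates from the sums below.

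Since $\|\xi\|_\kappa\le2$, Hölder's inequality gives $\|\dot\xi\|_\kappa^2\le C\sum\xi_\nu^{\kappa-2}\dot\xi_\nu^2$. The term $\rho''$ in Lemma 4(a) therefore yields
$$\dot t^2+\|\dot\xi\|_\kappa^2+\|\dot\zeta\|_2^2\le C\phi''.\tag{21}$$

Suppose that $\kappa<2$. For a point on a single branch, with tail sums $\bar\alpha_j=\sum_{i\ge j}\alpha_i\le1$, we have $\xi_{\nu_j}\ge N^{-1/\kappa}\bar\alpha_j$. Hence
$$\sum_\nu\zeta_\nu\xi_\nu^{-\kappa/2}\le\sqrt{N/\Gamma}\,\sum_j\alpha_j\bar\alpha_j^{-\kappa/2}\le\sqrt{N/\Gamma}\int_0^1x^{-\kappa/2}\,dx .$$
A point of the segment is a sum of two such points, and adding them only increases each $\xi_\nu$. Thus on the segment
$$\sum\vartheta_\nu^\kappa\le\sum\vartheta_\nu\le\sum\zeta_\nu\xi_\nu^{-\kappa/2}\le C\sqrt{N/H}.$$
Now use Hölder's inequality, Lemma 4(a) and $(2-\kappa)/\kappa=1-r_0/p$:
$$\|\dot\alpha\|_\kappa^2\le\Gamma\Big(\sum\vartheta_\nu^\kappa\Big)^{(2-\kappa)/\kappa}\sum\vartheta_\nu^{\kappa-2}\dot\zeta_\nu^2\le C\sigma^{-r}\phi''.$$
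If $\kappa=2$, the bound $\|\dot\alpha\|_\kappa^2\le C\sigma^{-r}\phi''$ follows directly from (21).

Since $\|\dot\alpha\|_1\le2$, interpolation gives
$$\|\dot\alpha\|_q^r\le C\|\dot\alpha\|_q^{r_0}\le C\|\dot\alpha\|_1^{r_0-2}\|\dot\alpha\|_\kappa^2\le C\sigma^{-r}\phi''.$$
Together with (21) and $r\ge2$, this shows that $\phi''\ge c|m-m'|^r$. Integration proves (16).

Take the norm given by Lemma 3. For $\alpha\ne0$, choose $R>0$ such that $\hat m=m^\omega(\alpha/R)$ has $\phi(\hat m)=1$. Then $R\ge t$, so $\hat m\in S$. Therefore
$$\|m^\omega(\alpha)\|=R,\qquad J_qm^\omega(\alpha)=R^{q-1}\frac{\nabla\phi(\hat m)}{\langle\nabla\phi(\hat m),\hat m\rangle},$$
and the denominator is at least $1$.

In the setting of (20), only the node $\nu_k$ contributes to $\langle b_k-b_j,\nabla\phi(\hat m)\rangle$. At that node, $\xi=N^{-1/\kappa}a$ and $\zeta=\Gamma^{-1/2}a$, where $a=\alpha_k/R\le1$. The contribution is zero if $a=0$. Otherwise, by Lemma 4(c), it is
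$$\frac{\zeta\partial_\zeta\Psi-\xi\partial_\xi\Psi}{a}\le\frac aH-\frac{a^{\kappa-1}}N\le\Big(\frac1H-\frac1N\Big)a .$$
Since $R^{q-2}\le t^{q-2}$, we obtain (20). □

The next operator will offset the right side of (20). For $\alpha\in\Sigma$, let $X_\alpha$ be the continuous function on $[0,N]$ with $X_\alpha(0)=0$ and slope $\alpha_j$ on $(j-1,j)$. Put
$$V_j(\alpha)=\frac2{q-1}\int_{j-1}^jX_\alpha^{q-1}.$$

**Lemma 6.** *The map $V:\Sigma\to\mathbb R^N$ is continuous and monotone, and $0\le V_j\le2/(q-1)$. If $\alpha\neq0$ has sum $t$ and is supported in $\{1,\dots,k\}$, then $V_j(\alpha)-V_k(\alpha)\ge t^{q-2}\alpha_k$ for $j>k$.*

**Proof.** Monotonicity means that
$$\int_0^N(\varphi(X)-\varphi(Y))(X'-Y')\ge0$$
for $\varphi(x)=x^{q-1}$ and any two of our functions $X,Y$. This is clear if $q=2$.

If $q<2$, then $\varphi(x)$ is a positive multiple of $\int_0^\infty\min\{x,b\}\,b^{q-3}\,db$. So it suffices to treat $\varphi(x)=\min\{x,b\}$. Where $X\ge b$, we have $\varphi(X)\ge\varphi(Y)$ and $X'\ge0$, and the same holds with $X$ and $Y$ exchanged. The integrand is therefore at least $\frac12[(\varphi(X)-\varphi(Y))^2]'$ almost everywhere, and the integral is nonnegative.

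The last assertion follows by integrating the concavity bound $t^{q-1}-X_\alpha^{q-1}\ge(q-1)t^{q-2}(t-X_\alpha)$ over $(k-1,k)$. □

Let $Z_{N,H}$ be the space of Lemma 5, and define
$$E_1=\ell_p,\qquad E_2=\Big(\bigoplus_{1\le H\le N<\infty}Z_{N,H}^*\Big)_2.\tag{22}$$
Both spaces are $p$-uniformly convex and $s$-uniformly smooth. For $E_2$ this follows from Lemma 1(d).

**Theorem 2.** *Consider the spaces (22), and let $n\ge1$ and $\Lambda\in[1,\infty]$. There is an operator $T$ with $\|T\|\le1$ and the following property. Take any deterministic method that knows the spaces, $T$ and $A=0$, evaluates at most $n$ resolvents $Q^B_\lambda$ with $\lambda\le\Lambda$ at points of its choice, and returns a point $x\in E_1$. Then there is a maximal monotone $B$ such that*
$$\operatorname{dist}(0,\Omega)\le1\qquad\text{and}\qquad\mathcal R(x)\ge c\,\varepsilon_n,$$
*where $c>0$ depends only on $p$ and $s$.*

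**Proof.** Let $N=n+1$ and $H=\min\{\lceil\Lambda\rceil,N\}$. Then
$$\lambda\big(\tfrac1H-\tfrac1N\big)\le1\tag{23}$$
for every admissible $\lambda$. Regard $Z_{N,H}$ as a summand of $E_2^*$, and identify $E_1$ with $\ell_p(\mathcal T)$. Let $Tx=(0,0,0,x)\in Z_{N,H}^*$, so that $\|T\|\le C$. We normalize at the end.

*The operators.* Let $\beta$ be a large constant and $F_j(\alpha)=V_j(\alpha)+j/N-\beta$. For a branch $\omega$, let $Bv$ consist of the points $m^\omega(\alpha)$, $\alpha\in\Sigma$, such that
$$\sum_j\big(F_j(\alpha)-\langle b_j,v\rangle\big)(\alpha_j'-\alpha_j)\ge0\quad\text{for all }\alpha'\in\Sigma .$$
By Lemma 6, $B$ is monotone.

The resolvent equation $y=v+\lambda J_qm$, $m\in Bv$, is the variational inequality on $\Sigma$ for the continuous map
$$G_j(\alpha)=F_j(\alpha)-\langle b_j,y\rangle+\lambda\langle b_j,J_qm^\omega(\alpha)\rangle .$$
A variational inequality for a continuous map on a nonempty compact convex subset of $\mathbb R^N$ always has a solution [22].

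It follows that $B$ is maximal. Indeed, let $(v',m')$ be monotonically related to $B$, and solve $v+J_qm=v'+J_qm'$ with $m\in Bv$. Then $\langle m-m',J_qm-J_qm'\rangle\le0$, so $(v,m)=(v',m')$.

The point $x^*=-(\beta/\sigma)\sum_je_{\nu_j}$ satisfies $\langle b_j,Tx^*\rangle=-\beta\le F_j(0)$. Thus
$$x^*\in\Omega,\qquad\|x^*\|=\beta N^{1/p}/\sigma\le C/\varepsilon_n.\tag{24}$$

*The choice of the branch.* We may assume that the method makes exactly $n$ queries $(y_k,\lambda_k)$. Put $y_N=Tx$, where $x$ is its output.

When $y_k$ is known, choose a successor $\nu_k$ of $\nu_{k-1}$ (any $\nu_1\in\mathbb N$ is a candidate if $k=1$) at which all three coordinates of each of $y_1,\dots,y_k$ are at most $1/(6N^2)$ in absolute value. This is possible because there are infinitely many successors and the coordinates tend to zero. The completed branch then satisfies
$$|\langle b_j-b_k,y_k\rangle|\le1/N\quad(j>k),\qquad|\langle b_N,Tx\rangle|\le1/2.\tag{25}$$

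To answer query $k$, solve the variational inequality for $G$ on the face of $\Sigma$ supported in $\{1,\dots,k\}$, and return $y_k-\lambda_kJ_qm^\omega(\alpha)$. This uses only $\nu_1,\dots,\nu_k$.

By Lemma 6, (20), (23) and (25),
$$G_j(\alpha)\ge G_k(\alpha)\qquad(j>k).$$
Given $\alpha'\in\Sigma$, moving all its weight beyond $k$ to the index $k$ therefore does not increase $\sum_jG_j(\alpha)\alpha_j'$. So $\alpha$ solves the variational inequality on all of $\Sigma$. Hence every answer is the true resolvent of the final operator $B$.

*The output.* Let $\alpha$ solve the resolvent equation for $y=Tx$ and $\lambda=1$. Since $\|b_N\|$ and $\|m^\omega(\alpha)\|$ are at most $C$, relation (25) gives $G_N(\alpha)\le C-\beta$, with $C$ independent of $\beta$. Fix $\beta$ so that this is negative. Then $\sum\alpha_j=1$, for otherwise increasing $\alpha_N$ would violate the variational inequality. By Lemma 5,
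$$\mathcal R(x)=\|m^\omega(\alpha)\|^{q-1}\ge1 .$$

*Normalization.* Divide $T$ by a constant so that $\|T\|\le1$. Replace $B$ by $t^{p-1}B(\cdot/t)$, whose resolvents are $tQ^B_\lambda(\cdot/t)$, with $t=c\varepsilon_n$. These scalings do not depend on the branch, so the argument applies equally to methods for the scaled problems. By (24), the scaled problem has a solution of norm at most $1$, and the residual of the output is at least $t$. □

Since $A=0$ in Theorem 2, it does not matter which resolvent is used for $A$. The bound therefore covers the method of [4], with any choice of inertial parameters. Taking $\Lambda=1$ in both theorems gives the following result.

**Corollary 1.** *For deterministic methods using metric resolvents with parameters at most $1$, the optimal worst-case order over the class of spaces (i) is*
$$n^{-\max\{1/p,\ (1/p+1/r)/2\}}.$$
*If $r\ge p$, the best iterate of the plain shrinking projection sequence already attains it. If $s=2$, the order is $n^{-1/4-1/(2p)}$.*

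## 4. Applications

### 4.1. Application to Minimization Problems

For a proper, convex and lower semicontinuous function $f$,
$$Q_\lambda^{\partial f}y=\arg\min_v\Big\{f(v)+\frac{\|v-y\|^p}{p\lambda^{p-1}}\Big\}.$$
Theorem 1 therefore applies to the problem of finding $x\in\arg\min f$ with $Tx\in\arg\min g$.

For the indicator functions of closed convex sets $K_1\subset E_1$ and $K_2\subset E_2$, this is the split feasibility problem. All resolvents are then metric projections, and
$$\mathcal R(x)=\operatorname{dist}(x,K_1)+\operatorname{dist}(Tx,K_2).$$

**Theorem 3.** *For consistent split feasibility problems, and deterministic methods that access the sets by metric projections, the optimal worst-case order over the class of spaces (i) is $n^{-(1/p+1/r)}$.*

**Proof.** The upper bound is Theorem 1 with $\Lambda=\infty$.

For the lower bound, repeat the proof of Theorem 2 with $H=N$, $K_1=E_1$ and
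$$K_2=\{v:\langle b_j,v\rangle\le j/N-2\ \text{ for all }j\le N\}.$$
Relation (24) holds with $\beta=2$. Answer query $k$ by the projection $v$ of $y_k$ onto the set defined by the first $k$ constraints. Then $v=y_k-J_qm^\omega(\alpha)$ for some $\alpha\ge0$ supported in $\{1,\dots,k\}$.

By (20) and (25), $\langle b_j-b_k,v\rangle\le1/N$ for $j>k$. Hence $v\in K_2$, so $v$ is the projection onto $K_2$. Finally, (25) gives $\operatorname{dist}(Tx,K_2)\ge1/(2\|b_N\|)\ge c$, and we normalize as before. □

Thus, for $r\le p$ and bounded parameters, the worst-case number of calls needed for the general SCNPP has the order of the square of the number needed for split feasibility.

### 4.2. Application to Equilibrium Problems

Let $K_0$ be a nonempty closed convex set. Let $G:K_0\times K_0\to\mathbb R$ be monotone, zero on the diagonal, upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. Define
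$$A_Gx=\{m:G(x,y)\ge\langle m,y-x\rangle\ \text{ for all }y\in K_0\}\qquad(x\in K_0),$$
and $A_Gx=\emptyset$ elsewhere. This operator is maximal monotone, and its zeros are the equilibria of $G$ [23]. The split equilibrium problem for two such bifunctions is the SCNPP for their operators.

**Theorem 4.** *For consistent split equilibrium problems, and deterministic methods using the metric resolvents of these operators with parameters at most $\Lambda$, the optimal worst-case order over the class of spaces (i) is $\varepsilon_n$.*

**Proof.** Theorem 1 gives the upper bound. The operator $B$ of Theorem 2 has full domain and closed graph, and its range lies in a compact set. So $G(x,y)=\max_{m\in Bx}\langle m,y-x\rangle$ has all the properties listed above. Since $B\subset A_G$ and $B$ is maximal, $A_G=B$. Theorem 2 now gives the lower bound. □

## 5. Conclusions

For deterministic methods based on metric resolvents, we have determined the complexity of the SCNPP over the class of $p$-uniformly convex and $s$-uniformly smooth spaces.

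1. The optimal residual is given by (1), with no logarithmic gap, for every bound $\Lambda\ge1$ on the resolvent parameters.
2. This order is attained, together with strong convergence, without knowledge of $\|T\|$ or of the distance to the solution set.
3. No use of inertia, memory or auxiliary projections improves it.

Optimality here refers to the class of spaces. The lower bound uses a specially constructed norm, so particular spaces in the class may admit faster methods. Randomized methods are not covered.
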